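\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\intG}{\mathrm{int}(\Gamma)}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}

\title{A short proof of the pseudospectral inclusions for\\
infinite-dimensional Beyn's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyn's method replaces a nonlinear eigenvalue problem inside a contour by a
small linear pencil. For holomorphic Fredholm problems on a Hilbert space,
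Colbrook and Townsend proved that, inside the contour and at small levels, the
pseudospectra of the pencil are sandwiched between those of the original
problem. Their theorem assumes that the contour avoids the spectrum and that
the rank of the zeroth moment equals the number of enclosed eigenvalues. We
give a shorter proof under the same hypotheses and with the same constants.
Both inclusions follow by taking norms in one realization formula from systems
theory, and a three-term identity handles quadrature errors. We also derive the
formula by counting dimensions, so that even Keldysh's theorem can be avoided.
\end{abstract}

\section{Introduction}\label{sec:intro}
Contour integration is a standard way to solve a nonlinear eigenvalue problem
(NEP) $T(\lambda)u=0$. If a contour $\Gamma$ encloses $m$ eigenvalues, Beyn's
method~\cite{Beyn} applies $T(z)^{-1}$ to a few probing vectors, computes two
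moments $A_0$ and $A_1$ along $\Gamma$, and compresses $A_1-zA_0$ to an
$m\times m$ pencil $G(z)$. A related method is due to Asakura et
al.~\cite{Asakura}. When $A_0$ has rank $m$, the pencil has the same
eigenvalues as $T$ inside $\Gamma$, both for matrices~\cite{Beyn} and for
holomorphic Fredholm families~\cite{BLR}.

Having the right eigenvalues is not enough for a stable computation, since they
could be far more sensitive for the pencil than for $T$. Pseudospectra measure
this sensitivity. For linear problems, Horning and Townsend used them to
analyze an operator version of FEAST~\cite{HT}. For NEPs, Colbrook and Townsend
introduced an infinite-dimensional version of Beyn's method, called InfBeyn,
and proved two-sided pseudospectral inclusions under the same rank
condition~\cite[Thm.~3.1]{CT}. They then extended these to inexact
moments~\cite[(3.7)]{CT}. This stability theorem is our subject. We do not
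discuss their separate algorithm for computing pseudospectra.

The only proof that we know is the original one, which treats the two
inclusions separately. For each of them, it derives an operator identity,
builds a test vector, checks that the vector is nonzero, and estimates its
norm. Here, we replace both arguments by the formula
\begin{equation}\label{eq:intro}
T(z)^{-1}=-\,\cU\Sigma_0\,G(z)^{-1}\,\cU^*P+R(z),
\end{equation}
which holds under the rank condition (see section~\ref{sec:tools} for the
notation). The remainder $R$ is bounded inside $\Gamma$. The factors on the
left and right of $G(z)^{-1}$ do not depend on $z$, and they are injective and
surjective, respectively. Hence $\|T(z)^{-1}-R(z)\|$ and $\|G(z)^{-1}\|$ agree
up to the extreme singular values of these factors, and this gives the theorem
with its exact constants. Quadrature errors are controlled in~\cite{CT} through
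a perturbation theorem for orthogonal projections~\cite{CCL}. We use a
three-term identity in its place.

Formula~\eqref{eq:intro} is not new. For matrix NEPs, it is a special case of
the realization given by Brennan, Embree, and Gugercin~\cite[Sec.~3]{BEG}, who
connect contour methods to the Ho--Kalman algorithm and use the formula to
recover eigenvectors. The two identities in the proof of~\cite[Thm.~3.1]{CT}
are one-sided consequences of it. Our point is that the stability theorem can be
read off from the formula, whose proof takes a few lines.

Section~\ref{sec:tools} fixes the assumptions, and section~\ref{sec:stability}
contains the whole proof. Like~\cite{CT}, it starts from Keldysh's theorem,
which supplies the quantities in the statement. The next two sections are
optional. Section~\ref{sec:noKeldysh} shows that Keldysh's theorem can be
dispensed with, and section~\ref{sec:example} shows that the constants for
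exact integration are attained. We conclude in section~\ref{sec:conclusion}.

\section{Tools for holomorphic Fredholm NEPs}\label{sec:tools}
Let $\cH$ be a complex Hilbert space and $\Omega\subset\C$ a domain. For
$z\in\Omega$, let $T(z):\cD(T)\to\cH$ be a closed Fredholm operator on a fixed
dense subspace $\cD(T)\subset\cH$, with $z\mapsto T(z)u$ holomorphic for each
$u\in\cD(T)$. The spectrum $\Lambda(T)$ consists of the points where $T(z)$ is
not invertible, and there we set $\|T(z)^{-1}\|=\infty$. Let
$\Gamma\subset\Omega\setminus\Lambda(T)$ be a positively oriented rectifiable
Jordan curve with $\intG\subset\Omega$. We suppose that it encloses $m\geq1$
eigenvalues, counted with algebraic multiplicity. We write $\sigma_m$ for the
$m$th largest singular value and $\dagger$ for the pseudoinverse.

\subsection{The singular part of the resolvent}\label{sec:keldysh}
Keldysh's theorem (see~\cite[Thm.~1.6.5]{MM}
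and~\cite[Sec.~2.3]{BLR}) states that\footnote{These references treat bounded
operators between Banach spaces. To apply them, give $\cD(T)$ the graph norm of
one $T(z_0)$. By the closed graph and uniform boundedness theorems, $T$ is then
a holomorphic family of bounded operators $\cD(T)\to\cH$. All our estimates use
the norm of $\cH$.}
\begin{equation}\label{eq:keldysh}
T(z)^{-1}=S(z)+R(z),\qquad S(z)=V(zI-J)^{-1}W^*,
\end{equation}
for $z\notin\Lambda(T)$ in a neighborhood of $\Gamma\cup\intG$ on which $R$ is
holomorphic. Here, the columns of $V,W:\C^m\to\cH$ are right and left
generalized eigenvectors, and the eigenvalues of $J\in\C^{m\times m}$ are those
of $T$ inside $\Gamma$. We put
\begin{equation}\label{eq:PM}
P=\frac{1}{2\pi i}\int_\Gamma T(z)^{-1}\,dz=VW^*,\qquad
M=\sup_{z\in\intG}\|R(z)\|<\infty.
\end{equation}

\subsection{The moments and their pencils}\label{sec:pencils}
Let $p\geq0$ and let $\cV:\C^{m+p}\to\cH$ be linear. InfBeyn draws the columns
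of $\cV$ at random, but the analysis is deterministic. By~\eqref{eq:keldysh}
and Cauchy's formula, the moments are
\begin{equation}\label{eq:moments}
A_j=\frac{1}{2\pi i}\int_\Gamma z^jT(z)^{-1}\cV\,dz=VJ^jW^*\cV,\qquad j=0,1.
\end{equation}
As in~\cite[Sec.~3.1]{CT}, our standing assumption is
\begin{equation}\label{eq:rank}
\rank A_0=m.
\end{equation}
Let $A_0=\cU\Sigma_0V_0^*$ be a reduced singular value decomposition (SVD), so
that $\cU$ and $V_0$ have $m$ orthonormal columns and $\Sigma_0$ is invertible.
The exact pencil of~\cite{CT} and its $m\times m$ compression are
\[
F(z)=(A_1-zA_0)V_0,\qquad G(z)=\cU^*F(z).
\]

In practice, quadrature and truncation produce approximations
$\tilde A_0,\tilde A_1:\C^{m+p}\to\cH$. Whenever these appear, we assume,
again as in~\cite{CT}, that
\begin{equation}\label{eq:approx}
\rank\tilde A_0=m,\qquad \|A_j-\tilde A_j\|\leq\epsilon,\quad j=0,1.
\end{equation}
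With a reduced SVD $\tilde A_0=\tilde\cU\tilde\Sigma_0\tilde V_0^*$, the
computed pencil is
$\tilde F(z)=\tilde\cU^*(\tilde A_1-z\tilde A_0)\tilde V_0$. We need no
condition on the ranks of $A_1$ and $\tilde A_1$.

\subsection{Pseudospectra and resolvent norms}\label{sec:pseudo}
For $\delta>0$, the pseudospectra of $T$ and $F$ are
\[
\Lambda_\delta(T)=\{z\in\Omega:\|T(z)^{-1}\|>1/\delta\},\qquad
\Lambda_\delta(F)=\{z\in\C:\sigma_m(F(z))<\delta\},
\]
and $\Lambda_\delta(\tilde F)$ is defined like $\Lambda_\delta(F)$.\footnote{As
for matrices~\cite[Prop.~4.1]{BH}, $\Lambda_\delta(T)$ is also the union of the
sets $\Lambda(T+E)$ over holomorphic $E$ with $\sup_\Omega\|E\|<\delta$, which
is the definition in~\cite{CT}. Indeed, if $\|T(z)^{-1}\|\leq1/\delta$, then
$T(z)+E(z)=(I+E(z)T(z)^{-1})T(z)$ is invertible. Otherwise, either
$z\in\Lambda(T)$ and we take $E=0$, or $\|T(z)v\|<\delta$ for a unit vector $v$
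and we take the constant $E=-(T(z)v)v^*$.}
We abbreviate $\Lambda_\delta(\cdot)\cap\intG$ to
$\Lambda^\Gamma_\delta(\cdot)$.

\section{Stability from a realization formula}\label{sec:stability}
We first prove~\eqref{eq:intro}. We then compare $\tilde F$ with $F$ (see
section~\ref{sec:quad}) and $F$ with $T$ (see section~\ref{sec:exact}). The two
comparisons are independent of each other.

\subsection{The realization formula}
The following lemma uses the change of basis from~\cite[Sec.~3]{Beyn}
and~\cite[Sec.~3]{BEG}.

\begin{lemma}\label{lem:real}
Let $T$ and $\Gamma$ be as in section~\ref{sec:tools}, and
assume~\eqref{eq:rank}.
\begin{enumerate}
\item[(a)] We have $\ran A_1\subset\ran A_0=\ran P$ and
$\ker A_0\subset\ker A_1$.
\item[(b)] For $z\in\intG$, the matrix $G(z)$ is invertible if and only if
$T(z)$ is, and then
\begin{equation}\label{eq:real}
S(z)=-\,\cU\Sigma_0\,G(z)^{-1}\,\cU^*P.
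\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $A_0=V(W^*\cV)$ has rank $m$ and $V$ has $m$ columns, $V$ is injective
and has the same range as $A_0$. By~\eqref{eq:PM} and~\eqref{eq:moments}, this
gives (a). The $m\times m$ matrices $X=\cU^*V$ and $Y=W^*\cV V_0$ are
invertible because $XY=\Sigma_0$. Thus $G(z)=X(J-zI)Y$ is singular exactly at
the eigenvalues of $J$. Elsewhere, as $\cU X=V$,
\[
\cU\Sigma_0\,G(z)^{-1}\,\cU^*P
=(VY)\,Y^{-1}(J-zI)^{-1}X^{-1}\,(XW^*)=-S(z).\qedhere
\]
\end{proof}

\subsection{Quadrature errors from a three-term identity}\label{sec:quad}
Let $\kappa=\|A_0^\dagger\|\|A_1\|$. We now recover~\cite[(3.4)]{CT}. The
device, familiar from perturbation theory for pseudoinverses~\cite{Wedin}, is
that a projection annihilating $\tilde A_0$ cannot distinguish $A_0$ from
$A_0-\tilde A_0$.

\begin{lemma}\label{lem:quad}
Assume~\eqref{eq:rank} and~\eqref{eq:approx}. Then, for all $z\in\C$,
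\[
|\sigma_m(\tilde F(z))-\sigma_m(F(z))|\leq(2\kappa+1+|z|)\epsilon.
\]
\end{lemma}

\begin{proof}
Let $E_j=A_j-\tilde A_j$, $\Pi=\tilde\cU\tilde\cU^*$, and
$Q=\tilde V_0\tilde V_0^*$, so that
$(I-\Pi)\tilde A_0=\tilde A_0(I-Q)=0$. Lemma~\ref{lem:real}(a) gives
$A_1=A_0A_0^\dagger A_1=A_1A_0^\dagger A_0$. Splitting $A_1$ as
$(I-\Pi)A_1+\Pi A_1(I-Q)+\Pi A_1Q$, we find that
\[
A_1-\Pi\tilde A_1Q
=(I-\Pi)E_0A_0^\dagger A_1+\Pi A_1A_0^\dagger E_0(I-Q)+\Pi E_1Q.
\]
The right side has norm at most $(2\kappa+1)\epsilon$. Hence the operators
\[
F(z)V_0^*=A_1-zA_0\qquad\text{and}\qquad
\tilde\cU\tilde F(z)\tilde V_0^*=\Pi\tilde A_1Q-z\tilde A_0
\]
differ in norm by at most $(2\kappa+1+|z|)\epsilon$. By the min--max principle,
so do their $m$th singular values, which are $\sigma_m(F(z))$ and
$\sigma_m(\tilde F(z))$.
\end{proof}

\subsection{Exact integration by taking norms}\label{sec:exact}
Both $P=VW^*$ and $A_0=VW^*\cV$ have rank $m$, so the constants
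\[
\alpha=\sigma_m(VW^*)\,\sigma_m(VW^*\cV),\qquad
\beta=\|VW^*\|\,\|VW^*\cV\|
\]
are positive. The inclusions below are~\cite[Thm.~3.1]{CT}, with the range of
$\delta$ made explicit.

\begin{theorem}\label{thm:main}
Let $T$ and $\Gamma$ be as in section~\ref{sec:tools}, and
assume~\eqref{eq:rank}. With the convention $1/0=\infty$,
\begin{equation}\label{eq:twosided}
\frac{\alpha}{\sigma_m(F(z))}-M\leq\|T(z)^{-1}\|
\leq\frac{\beta}{\sigma_m(F(z))}+M,\qquad z\in\intG.
\end{equation}
Consequently,
\begin{equation}\label{eq:inclusions}
\Lambda^\Gamma_{\delta_1}(T)\subset\Lambda^\Gamma_{\delta}(F)
\subset\Lambda^\Gamma_{\delta_2}(T),\qquad
\delta_1=\frac{\delta}{\beta+M\delta},\quad
\delta_2=\frac{\delta}{\alpha-M\delta}.
\end{equation}
The first inclusion holds for every $\delta>0$, and the second for every
$\delta>0$ with $M\delta<\alpha$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:real}(a), $F=\cU G$, so $\sigma_m(F(z))=\sigma_m(G(z))$. At
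an eigenvalue, all three terms in~\eqref{eq:twosided} are infinite by
Lemma~\ref{lem:real}(b). Elsewhere, we take norms in~\eqref{eq:real}. The
factor $\cU\Sigma_0$ has norm $\|A_0\|$ and a left inverse
$\Sigma_0^{-1}\cU^*$ of norm $1/\sigma_m(A_0)$. The factor $\cU^*P$ has norm
$\|P\|$ and a right inverse $P^\dagger\cU$ of norm $1/\sigma_m(P)$. Therefore,
\[
\alpha\|G(z)^{-1}\|\leq\|S(z)\|\leq\beta\|G(z)^{-1}\|.
\]
Since $\|G(z)^{-1}\|=1/\sigma_m(F(z))$ and $\|T(z)^{-1}-S(z)\|\leq M$, this
proves~\eqref{eq:twosided}. The inclusions follow because
$1/\delta_1=\beta/\delta+M$ and $1/\delta_2=\alpha/\delta-M$.
\end{proof}

\subsection{Inclusions for the computed pencil}
Putting the two comparisons together gives~\cite[(3.7)]{CT}.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, assume also~\eqref{eq:approx}. For
$\delta>0$, let
$\gamma_\pm=\delta\pm(2\kappa+1+\sup_{z\in\intG}|z|)\epsilon$. Then
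\[
\Lambda^\Gamma_{\delta_-}(T)\subset\Lambda^\Gamma_{\delta}(\tilde F)
\subset\Lambda^\Gamma_{\delta_+}(T),\qquad
\delta_-=\frac{\gamma_-}{\beta+M\gamma_-},\quad
\delta_+=\frac{\gamma_+}{\alpha-M\gamma_+}.
\]
The first inclusion holds if $\gamma_->0$, and the second if
$M\gamma_+<\alpha$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:quad} gives
$\Lambda^\Gamma_{\gamma_-}(F)\subset\Lambda^\Gamma_\delta(\tilde F)$ if
$\gamma_->0$, and
$\Lambda^\Gamma_\delta(\tilde F)\subset\Lambda^\Gamma_{\gamma_+}(F)$ always.
Apply Theorem~\ref{thm:main} at the levels $\gamma_-$ and $\gamma_+$.
\end{proof}

The conditions on $\gamma_\pm$ are implicit in~\cite{CT}, where the theorem is
applied at the same two levels. This completes the proof of the stability
theorem.

\section{Avoiding Keldysh's theorem}\label{sec:noKeldysh}
The structure of $S$ in~\eqref{eq:keldysh} entered only through
Lemma~\ref{lem:real}. We now prove that lemma without left eigenvectors or a
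Jordan matrix. We use only the analytic Fredholm
theorem~\cite[Thm.~1.3.1]{MM}: a holomorphic Fredholm family on a domain that
is invertible at one point has a meromorphic inverse. Here the inverse takes
values in the bounded operators $\cH\to\cD(T)$. Its poles are exactly the
points of $\Lambda(T)$, since a removable singularity would give an inverse by
continuity.

Define $S$ as the sum of the principal parts of $T^{-1}$ inside $\Gamma$, put
$R=T^{-1}-S$, and define $P$ and $A_j$ by the integrals in~\eqref{eq:PM}
and~\eqref{eq:moments}. These are the same objects as before. Let $\cN$ be the
space of finite sums
\[
\phi(z)=\sum_{\lambda\in\Lambda(T)\cap\intG}\ \sum_{k\geq1}
\frac{u_{\lambda,k}}{(z-\lambda)^k},\qquad u_{\lambda,k}\in\cD(T),
\]
for which $T(z)\phi(z)$ has no poles. Write
\[
\res\phi=\frac{1}{2\pi i}\int_\Gamma\phi(z)\,dz=\lim_{z\to\infty}z\phi(z).
\]
For $f\in\cH$, we have $Sf\in\cN$ because $TSf=f-TRf$. Moreover, $\cN$ is
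invariant under the shift $\phi\mapsto z\phi-\res\phi$. Using such a space and
its shift is a standard idea in realization theory~\cite{Fuhrmann}.

The definition of algebraic multiplicity amounts to $\dim\cN=m$. To see this,
let $K_{\lambda,k}$ be the space of values $v(\lambda)$ of $\cD(T)$-valued
polynomials $v$ with $T(z)v(z)=O((z-\lambda)^k)$. Its dimension is the number
of partial multiplicities of $\lambda$ that are at least $k$
(see~\cite[Def.~2.5]{BLR}), so $m=\sum_{\lambda,k}\dim K_{\lambda,k}$. Let
$\cN_{\lambda,k}$ consist of the members of $\cN$ that have a pole of order at
most $k$ at $\lambda$ and no other poles. The map $\phi\mapsto u_{\lambda,k}$
takes $\cN_{\lambda,k}$ onto $K_{\lambda,k}$ with kernel $\cN_{\lambda,k-1}$.
Since $\cN=\bigoplus_\lambda\bigcup_k\cN_{\lambda,k}$, summing gives
$\dim\cN=m$.

\begin{proof}[Second proof of Lemma~\ref{lem:real}]
Since $\res(S\cV x)=A_0x$, the image of the $m$-dimensional space $\cN$ under
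$\res$ contains the $m$-dimensional space $\ran A_0$. Hence
$\res:\cN\to\ran A_0$ is a bijection. Now
\[
Pf=\res(Sf),\qquad A_1x=\res(zS\cV x-A_0x),\qquad A_0=P\cV,
\]
which gives the claims about ranges. If $A_0x=0$, then $S\cV x=0$ by
injectivity, so $A_1x=0$. This proves (a).

Let the columns of $\Phi(z)$ be the members of $\cN$ whose residues are the
columns of $\cU$. Every $\phi\in\cN$ equals $\Phi\,\cU^*\res\phi$, as both have
the same residue. In particular,
\[
S(z)=\Phi(z)\,\cU^*P,\qquad zS(z)\cV-A_0=\Phi(z)\,\cU^*A_1.
\]
Substituting the first equation into the second and multiplying on the right by
$V_0$ gives $\Phi(z)G(z)=-\cU\Sigma_0$ for $z\in\intG\setminus\Lambda(T)$. The
right side is injective, so $G(z)$ is invertible and~\eqref{eq:real} follows.
At an eigenvalue $\lambda$, the function $S$ has a pole, so~\eqref{eq:real}
forces $G(\lambda)$ to be singular.
\end{proof}

\section{An example that attains the constants}\label{sec:example}
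Let $\cH=\C$, $\Omega=\{|z|<2\}$, and $T(z)=z/(1+z/2)$. Take $\Gamma$ to be the
unit circle, $p=0$, and $\cV=1$. Since $T(z)^{-1}=1/z+1/2$, we have $m=1$,
$\alpha=\beta=1$, $M=1/2$, and $|F(z)|=|z|$. For $0<\delta<1$, the set
$\Lambda_\delta(F)$ is the disc $|z|<\delta$, and
\[
|T(\delta)|=\frac{\delta}{1+\delta/2}=\delta_1,\qquad
|T(-\delta)|=\frac{\delta}{1-\delta/2}=\delta_2.
\]
If $\delta_1$ is increased, the first inclusion in~\eqref{eq:inclusions} fails
at $z=\delta$. If $\delta_2$ is decreased, the second fails just to the right
of $z=-\delta$.

\section{Conclusion}\label{sec:conclusion}
When the zeroth moment has rank $m$, the singular part of $T(z)^{-1}$ inside
the contour is the inverse of Beyn's pencil, multiplied on each side by a
constant factor of rank $m$. The inclusions of Colbrook and Townsend record the
extreme singular values of these factors. Section~\ref{sec:noKeldysh} also
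explains the role of the rank condition: it ensures that a singular solution
$\phi\in\cN$ is determined by its total residue, which is why two moments
suffice.

\end{document}
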